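# Acceleration of the Original Three-term Hestenes-Stiefel Method on Convex Functions with a Corank-One Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Zhou [Adv. Model. Optim., 14 (2012)] showed that the original three-term Hestenes-Stiefel (THS) method converges on convex functions, and that it converges R-linearly on strongly convex ones. We study its rate when the Hessian at the minimizer is singular. Let $f\in C^2$ be convex with a unique minimizer, and let the Hessian be Lipschitz near that point and have corank at most one there. Let the line search be exact, or a strong Wolfe search with tolerance $O(\|g_k\|)$. We prove that $f(x_k)-\min f=o(k^{-2})$, and that the rate is $O(k^{-2p/(p-2)})$ if $f$ has growth of order $p>2$. The method thus attains the rates of accelerated gradient methods without restarts and without knowing $p$. For $p\ge4$, examples in $R^3$ show that the exponent is sharp, and that at corank two the rate can fall to the gradient rate $k^{-p/(p-2)}$. In the plane, exact line search gives R-linear convergence at any corank for convex $C^p$ functions with growth of integer order $p$.

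**Keywords.** The THS method, singular minimizer, acceleration, sharp convergence rate.

**AMS subject classification.** 65K05, 90C25, 90C30.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is smooth and convex, with gradient $g$. The three-term Hestenes-Stiefel (THS) method of Zhang, Zhou and Li [17] uses the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_k^{HS}d_{k-1}-\theta_ky_{k-1}\quad(k\ge1), \tag{1.2}$$

where $g_k=g(x_k)$, $y_{k-1}=g_k-g_{k-1}$ and

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \theta_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

With exact line search, (1.2) coincides with the classical Hestenes-Stiefel and Polak-Ribière-Polyak methods. In that case all our results apply to them too.

Zhang and Zhou [16] analyzed (1.2) under the strong Wolfe line search. They obtained $\liminf\|g_k\|=0$ for convex $C^2$ functions with a bounded level set, and an R-linear rate for strongly convex functions. This leaves open how fast the method converges when the Hessian at the minimizer $x^*$ is singular, and whether it is then any better than the gradient method.

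Degeneracy is usually measured by *growth of order $p$*:

$$f(x)-f(x^*)\ge c\|x-x^*\|^p\quad\text{near }x^*,\ \text{for some }c>0. \tag{1.3}$$

For $p>2$ the gradient method has the rate $O(k^{-p/(p-2)})$. Nesterov's method has the rate $O(k^{-2})$ on smooth convex functions [11], and suitable restarts improve this to $O(k^{-2p/(p-2)})$ under (1.3) [9, 15]. Under an additional flatness condition, a suitable damping parameter gives the same rate [1].

For conjugate gradient methods, the classical local theory assumes a nonsingular Hessian [2, 3, 12], and worst-case studies find no advantage over the gradient method [4, 10]. Accelerated bounds have been obtained by adding steps of another kind, as in [7]. Singular solutions have long been studied for Newton's method [5]. We know of no earlier accelerated rate for an unmodified nonlinear conjugate gradient method at a singular minimizer.

We prove the following bounds on $f(x_k)-f(x^*)$ for convex $f\in C^2$ with a unique minimizer. The line search is either exact or the strong Wolfe search (2.2)-(2.3), whose tolerance is $O(\|g_k\|)$.

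| Further hypotheses | Rate | Theorem |
|---|---|---|
| (1.3), $p>2$ | $O(k^{-p/(p-2)})$ | 2.1 |
| Hessian Lipschitz near $x^*$, corank $\le1$ at $x^*$ | $o(k^{-2})$ | 2.2 |
| The same, and (1.3), $p>2$ | $O(k^{-2p/(p-2)})$ | 2.2 |
| $n=2$, $f\in C^p$, (1.3) with integer $p$, exact search | R-linear | 2.3 |

Theorem 2.2 is the main result. Theorem 3.1 shows, for $p\ge4$, that its exponent is attained and that its rank condition cannot be relaxed. The rates are asymptotic, with constants that depend on $f$ and $x_0$. We make no claim about acceleration under a fixed Wolfe tolerance.

The proof of Theorem 2.2 rests on the fact that, at corank one, $f$ has a single valley near $x^*$. We show that the search direction soon draws a fixed share of its slope from the valley. From then on the gradient norm cannot drop abruptly, and this prevents the nonquadratic terms of $f$ from destroying the momentum. Convexity makes their total effect small.

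## 2 Convergence properties

The iterates are

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2.1}$$

where $d_k$ is given by (1.2) and $\alpha_k>0$ satisfies

$$f(x_{k+1})\le f(x_k)+\delta_k\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma_kg_k^Td_k. \tag{2.2}$$

For some constant $\bar\sigma\ge0$ we require

$$0\le\sigma_k\le\min\{1/2,\ \bar\sigma\|g_k\|\},\qquad \sigma_k/2\le\delta_k\le\sigma_k. \tag{2.3}$$

The case $\sigma_k=0$ is exact line search.

**Assumption 2.1** $n\ge2$, and $f\in C^2(R^n)$ is convex and has exactly one minimizer $x^*$.

The level set $\Omega_0=\{f\le f(x_0)\}$ is then compact. Steps satisfying (2.2) exist: take the first $\alpha$ at which the slope equals $\sigma_kg_k^Td_k$.

Throughout this section Assumption 2.1 holds and $\{x_k\}$ is generated by (1.2) and (2.1)-(2.3). We normalize $x^*=0$ and $f(0)=0$. We suppose that $g_k\ne0$ for all $k$, since otherwise the method terminates. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $f$, $x_0$, $\bar\sigma$ and $p$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

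Put

$$F_k=f(x_k),\quad \Delta_k=F_k-F_{k+1},\quad G_k=\|g_k\|^2,\quad a_k=\|g_k\|+\|g_{k+1}\|,$$

$$q_k=d_k/G_k,\quad c_k=\alpha_kG_k,\quad s_k=x_{k+1}-x_k=c_kq_k,\quad e_k=g_{k+1}^Tq_k.$$

Then

$$g_k^Tq_k=-1,\qquad q_k^Ty_k=1+e_k,\qquad |e_k|\le\sigma_k,\qquad \theta_{k+1}=\frac{e_k}{1+e_k},$$

and convexity gives $\Delta_k\le c_k$. Formula (1.2) becomes

$$q_{k}=\lambda_{k}q_{k-1}-\frac{g_{k}+\theta_{k}y_{k-1}}{G_{k}},\qquad \lambda_{k}=\frac{g_{k}^Ty_{k-1}}{(1+e_{k-1})G_{k}}, \tag{2.4}$$

and hence

$$q_k^Ty_{k-1}=-\theta_k\|y_{k-1}\|^2/G_k. \tag{2.5}$$

Let $L$ bound both $\|\nabla^2f\|$ and $2\|g\|$ on the unit neighborhood of $\Omega_0$. We use the standard inequality

$$\|g(x)-g(x')\|^2\le2L\big(f(x)-f(x')-g(x')^T(x-x')\big),\qquad x,x'\in\Omega_0. \tag{2.6}$$

It follows by comparing, at the point $x-(g(x)-g(x'))/L$, the tangent plane at $x'$ with the quadratic upper bound at $x$.

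The first lemma refines the estimate of $\|d_k\|$ in [16]. We multiply it over many iterations, in the spirit of Powell's analysis of the BFGS method [13].

**Lemma 2.1.** *For every $x$ on the segment $[x_k,x_{k+1}]$,*

$$\|g(x)-g_{k+1}\|^2\le6L\Delta_k,\qquad f(x)\ge F_k-3\Delta_k. \tag{2.7}$$

*The numbers $T_k=\|q_k\|^2G_k\ge1$ satisfy*

$$T_{k+1}\le4T_k\|y_k\|^2/G_k. \tag{2.8}$$

*Moreover $x_k\to0$ and $T_k\lesssim F_k^{-4}$.*

*Proof.* By (2.2) and (2.3), $|g_{k+1}^T(x-x_{k+1})|\le\sigma_kc_k\le2\Delta_k$. Also $f(x)\le F_k$. So (2.6) and convexity give (2.7).

We have $d_{k+1}=-g_{k+1}+Sg_{k+1}$ with $S=(q_ky_k^T-y_kq_k^T)/q_k^Ty_k$. The matrix $S$ is skew-symmetric, and $\|S\|^2=\|q_k\|^2\|y_k\|^2/(q_k^Ty_k)^2-1$. Therefore $T_{k+1}\le\|q_k\|^2\|y_k\|^2/(1+e_k)^2$, which gives (2.8).

By (2.7), $y_k\to0$. If $\inf G_k>0$, then (2.8) would force $T_k\to0$. Hence $\liminf G_k=0$, so $F_k\downarrow0$ and $x_k\to0$.

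Finally, $\|y_j\|^2\le6Lc_j$ gives

$$\|q_{j+1}\|^2G_{j+1}\le24L\|s_j\|\|q_j\|\lesssim\|q_j\|.$$

For $j<k$, convexity gives $\|g_{j+1}\|\gtrsim F_{j+1}\ge F_k$. By induction $\|q_j\|\lesssim F_k^{-2}$ for all $j\le k$, and so $T_k\lesssim F_k^{-4}$. □

For a small level $F>0$ define

$$r=r(F)=\max\{\|x\|:f(x)\le F\},\qquad \Lambda=\lceil5\ln(1/F)\rceil,$$

and let $K(F)$ be the number of indices $k$ with $F/2<F_k\le F$. Note that $r(F)\to0$ as $F\to0$. Summing over dyadic levels shows that, for $t>0$,

$$K(F)=O(F^{-t})\ \Longrightarrow\ F_k=O(k^{-1/t}), \tag{2.9}$$

and likewise with $o$ in place of $O$.

Call an index $k$ *active* if $\|y_k\|\ge\|g_k\|/4$. For such an index $a_k\le9\|y_k\|$, so $a_k^2\lesssim\Delta_k$.

**Lemma 2.2.** *If $F$ is sufficiently small and $F_k>F/2$, then one of the indices $k,\dots,k+\Lambda-1$ is active, and*

$$G_k\lesssim\Lambda(F_k-F_{k+\Lambda}). \tag{2.10}$$

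*Proof.* At an inactive index $j$, (2.8) gives $T_{j+1}\le T_j/4$. Since $T_k<4^\Lambda$ and $T_{k+\Lambda}\ge1$, some index in the range is active. Consequently $\|g_k\|\le4\sum_{j=k}^{k+\Lambda-1}\|y_j\|$. Now apply the Cauchy-Schwarz inequality and (2.7). □

Without any rank condition, the method has at least the rate of the gradient method.

**Theorem 2.1.** *Let Assumption 2.1 and (1.3) hold with $p>2$. Then $F_k=O(k^{-p/(p-2)})$.*

*Proof.* If $F/2<F_k\le F$, then $\|g_k\|\ge F/(2r)$. Multiply (2.8) over these indices, and use $t\le e^{t-1}$, (2.7) and $\sum\Delta_k\le F$. This gives

$$K(F)\lesssim\Lambda+\sum\Delta_k/G_k\lesssim\Lambda+r^2/F.$$

Since $r\lesssim F^{1/p}$, the claim follows from (2.9). □

We now turn to acceleration.

**Assumption 2.2** $\nabla^2f$ is Lipschitz continuous near $x^*$, and $\operatorname{rank}\nabla^2f(x^*)\ge n-1$.

Choose orthonormal coordinates $x=(u,v)\in R^{n-1}\times R$ in which $f_{uu}(0)$ is positive definite and $f_{uv}(0)=0$. Write $g=(\xi,\gamma)$ accordingly. Near $0$ the equation $f_u(u,v)=\xi$ has a solution $u=u(\xi,v)$ with Lipschitz derivatives, and $u_\xi=f_{uu}^{-1}$ is symmetric. Define

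$$\phi(v)=u(0,v),\qquad h(v)=\min_uf(u,v)=f(\phi(v),v),\qquad U(x)=f(x)-h(v).$$

Thus $\phi$ describes the valley, $h$ is the convex profile along it, and $U$ is the height above it.

The next lemma says that convexity keeps the valley nearly straight. The argument resembles the proof of Glaeser's inequality [6].

**Lemma 2.3.** *Let Assumptions 2.1 and 2.2 hold. Near $0$ we have $0\le U\lesssim\|\xi\|^2$ and*

$$\gamma=h'(v)-\phi'(v)^T\xi+O(\|\xi\|^2), \tag{2.11}$$

$$\|\phi'(v)-\phi'(\tilde v)\|^2\lesssim|h'(v)-h'(\tilde v)|,\qquad \|\phi'(v)\|^2\lesssim|h'(v)|. \tag{2.12}$$

*Proof.* By convexity, $U\le\xi^T(u-\phi(v))\lesssim\|\xi\|^2$.

The function $\gamma(\xi,v)=f_v(u(\xi,v),v)$ has Lipschitz derivatives. It satisfies $\gamma(0,v)=h'(v)$ and $\gamma_\xi=f_{uu}^{-1}f_{uv}=-u_v$. This gives (2.11).

Also, $\gamma(\xi,\cdot)$ is the derivative of the convex function $\min_u(f(u,\cdot)-\xi^Tu)$, so it is nondecreasing. For $v>\tilde v$ and all small $\xi$, (2.11) therefore gives

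$$0\le h'(v)-h'(\tilde v)-(\phi'(v)-\phi'(\tilde v))^T\xi+C\|\xi\|^2.$$

The choice $\xi=(\phi'(v)-\phi'(\tilde v))/(2C)$ proves the first bound in (2.12). The second follows because $\phi'(0)=0$ and $h'(0)=0$. □

The main step concerns a stretch of iterations on which the slope of the valley is almost constant.

**Lemma 2.4.** *Let Assumptions 2.1 and 2.2 hold. There is a constant $\kappa\in(0,1)$ such that the following is true for all sufficiently small $F$. Let $\varepsilon\ge F/(2r)$, and suppose that*

$$F/2<F_k\le F,\qquad \varepsilon\le h'(v_k)\le(1+\kappa)\varepsilon\qquad(k_0\le k\le k_1).$$

*Then*

$$k_1-k_0\lesssim\Lambda+\frac{\sqrt{F_{k_0}-F_{k_1}}}{\varepsilon}. \tag{2.13}$$

*If $k_1-k_0\ge\Lambda$, then $k_1-1$ is active. The same statements hold with $-h'$ in place of $h'$.*

*Proof.* The last sentence follows by reversing the $v$-axis. Below, all iterates have indices in $[k_0,k_1]$, the numbers $\kappa$ and $r$ are small, and the implied constants do not depend on $\kappa$. Put

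$$\ell_k=v_k-v_{k+1},\qquad E_k=|h'(v_k)-h'(v_{k+1})|,\qquad \eta_k=(a_k^2+E_k)/\varepsilon.$$

*Step 1: estimates for one iteration.* By (2.6), $G_k\le2LF\lesssim\varepsilon r$. By (2.11) and (2.12), $\gamma_k=\varepsilon(1+O(\kappa+\sqrt r))$. Hence

$$\varepsilon/2\le\gamma_k\le2\varepsilon,\qquad \|g_k\|\ge\varepsilon/2,\qquad |e_k|+|\theta_{k+1}|\lesssim a_k\lesssim\eta_k\lesssim\kappa+r. \tag{2.14}$$

Let $M=u_\xi(\xi_k,v_k)$ and $j\in\{k-1,k\}$. Integrate the derivative of $u(\xi,v)$ along the segment from $(\xi_j,v_j)$ to $(\xi_{j+1},v_{j+1})$. On this segment $u_\xi=M+O(a_j+|\ell_j|)$, and (2.12) gives $u_v=\phi'(v_k)+O(a_j+\sqrt{E_j})$. Therefore

$$u_{j+1}-u_j=M(\xi_{j+1}-\xi_j)-\ell_j\phi'(v_k)+O\big(a_j^2+(a_j+\sqrt{E_j})|\ell_j|\big). \tag{2.15}$$

In particular, $\|u_{k+1}-u_k\|\lesssim a_k+\sqrt\varepsilon|\ell_k|$. The identities $g_k^Ts_k=-c_k$ and $g_{k+1}^Ts_k=e_kc_k$ now give

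$$c_k\lesssim a_k^2+\varepsilon|\ell_k|,\qquad \varepsilon|\ell_k|\lesssim a_k\|g_{k+1}\|+\sqrt r\,\varepsilon|\ell_k|+a_kc_k.$$

Insert the first bound into the second and absorb the small multiples of $\varepsilon|\ell_k|$. Since $a_k^2\lesssim\varepsilon\lesssim\|g_{k+1}\|$, we obtain

$$\varepsilon|\ell_k|\lesssim a_k\|g_{k+1}\|\le a_k^2,\qquad c_k\lesssim a_k^2. \tag{2.16}$$

*Step 2: successive gradients are nearly orthogonal.* Let $\tau=(\phi'(v_k),1)$. By (2.16), the remainder in (2.15) is $O(a_j\eta_j)$. Together with (2.11) and (2.12), this shows that for $j\in\{k-1,k\}$,

$$s_j=\big(M(\xi_{j+1}-\xi_j),0\big)-\ell_j\tau+O(a_j\eta_j),\qquad y_j^T\tau=O(E_j+a_j^2)=O(\varepsilon\eta_j).$$

The matrix $M$ is symmetric. Also, (2.16) gives $\varepsilon|\ell_{k-1}|\lesssim a_{k-1}a_k$ and $\varepsilon|\ell_k|\lesssim a_k^2$. Hence

$$\omega:=y_k^Ts_{k-1}-y_{k-1}^Ts_k=O\big((\eta_{k-1}+\eta_k)\,a_k(a_{k-1}+a_k)\big).$$

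Taking the inner product of (2.4) with $G_ky_k$ and using (2.5), we get

$$g_{k+1}^Tg_k=\frac{\lambda_kG_k}{c_{k-1}}\Big(\omega-\frac{c_k\theta_k\|y_{k-1}\|^2}{G_k}\Big)-e_kG_k-\theta_ky_k^Ty_{k-1}.$$

Suppose that $k-1$ is active. Then $c_{k-1}\gtrsim a_{k-1}^2$, so $|\lambda_k|G_k/c_{k-1}\lesssim\|g_k\|/a_{k-1}$. Since $\|g_k\|\le\min\{a_{k-1},a_k\}$, the four terms on the right are bounded by constant multiples of

$$(\eta_{k-1}+\eta_k)a_k^2,\qquad a_k^2a_{k-1}^2/\|g_k\|,\qquad a_k^3,\qquad a_{k-1}^2a_k.$$

By (2.14) we conclude that

$$|g_{k+1}^Tg_k|\lesssim(\eta_{k-1}+\eta_k)\,a_k^2. \tag{2.17}$$

For small $\kappa$ and $r$ this implies $\|y_k\|^2\ge a_k^2/4$, so $k$ is active as well.

By Lemma 2.2, it follows that all indices from $k_0+\Lambda-1$ to $k_1-1$ are active. This proves the second assertion. For these indices, (2.16) gives

$$a_k^2\asymp\Delta_k\asymp c_k. \tag{2.18}$$

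*Step 3: the direction turns along the valley.* For $k_0+\Lambda\le k<k_1$ put $z_k=\varepsilon\ell_k/c_k$. This is $-\varepsilon$ times the $v$-component of $q_k$. By (2.16) and (2.18),

$$|z_k|\lesssim\|g_{k+1}\|/a_k\le1. \tag{2.19}$$

Using (2.18), fix $\bar z>0$, independent of $\kappa$, such that $4\bar zc_k\le\Delta_k$. If $z_k<\bar z$, then $h(v_k)-h(v_{k+1})\le2\bar zc_k\le\Delta_k/2$, and so

$$U(x_k)-U(x_{k+1})\ge\Delta_k/2\gtrsim G_k\gtrsim U(x_k)+\varepsilon^2.$$

Thus $U(x_k)+\varepsilon^2$ decreases geometrically while $z_k<\bar z$. This quantity lies between $\varepsilon^2$ and $F+\varepsilon^2$, and $\varepsilon\ge F$. Hence either $k_1-k_0\lesssim\Lambda$, and we are done, or there is an index $m$ with

$$k_0+\Lambda\le m<k_1,\qquad m-k_0\lesssim\Lambda,\qquad z_m\ge\bar z.$$

*Step 4: the momentum persists.* Suppose that $m\le k<k_1-1$ and that $z_j\ge\bar z/2$ for $m\le j\le k$. For these $j$, (2.19) gives $a_j\lesssim\|g_{j+1}\|$. Then (2.17) and (2.14) give

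$$\lambda_{j+1}=\frac{1-g_{j+1}^Tg_j/G_{j+1}}{1+e_j}=1+O(\eta_{j-1}+\eta_j).$$

The $v$-component of (2.4), together with (2.14) and (2.19), yields

$$z_{j+1}\ge z_j-C(\eta_{j-1}+\eta_j)+\frac{\varepsilon^2}{4G_{j+1}}. \tag{2.20}$$

Since these $z_j$ are positive, we have $v_m>\dots>v_{k+1}$. The monotonicity of $h'$ then gives $\sum_{j=m-1}^kE_j\le2\kappa\varepsilon$. By (2.18), $\sum_{j=m-1}^ka_j^2\lesssim F\lesssim\varepsilon r$. The negative terms in (2.20) therefore add up to $O(\kappa+r)$.

Choose $\kappa$, and then $F$, so small that this total is at most $\bar z/2$. Then $z_{k+1}\ge\bar z/2$. By induction, (2.20) holds for all $m\le j<k_1-1$. Summing it and using (2.19), we obtain

$$\sum_{k=m+1}^{k_1-1}\frac{\varepsilon^2}{G_k}\lesssim1.$$

Finally, by the Cauchy-Schwarz inequality and (2.18),

$$(k_1-1-m)^2\le\sum_{k=m+1}^{k_1-1}G_k\ \sum_{k=m+1}^{k_1-1}\frac1{G_k}\lesssim\frac{F_{k_0}-F_{k_1}}{\varepsilon^2}.$$

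This proves (2.13). □

We can now prove the main result.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\{x_k\}$ be generated by (1.2) and (2.1)-(2.3). Then, for small $F$,*

$$K(F)\lesssim\frac{r(F)}{\sqrt F}+\ln^5\frac1F. \tag{2.21}$$

*Consequently $f(x_k)-f(x^*)=o(k^{-2})$. If in addition (1.3) holds with $p>2$, then*

$$f(x_k)-f(x^*)=O\big(k^{-2p/(p-2)}\big),\qquad \|x_k-x^*\|=O\big(k^{-2/(p-2)}\big).$$

*Proof.* If $F/2<h(v)\le F$, then $|v|\le r$, so $F/(2r)<|h'(v)|\lesssim1$. Put $\varepsilon_j=(1+\kappa)^jF/(2r)$ for $j\ge0$. A *layer* is a nonempty set of the form

$$I_j^\pm=\{v:\ F/2<h(v)\le F,\ \ \varepsilon_j<\pm h'(v)\le\varepsilon_{j+1}\}.$$

There are $O(\Lambda)$ layers. The image of each under $h$ is an interval $(b,b']$, and for each sign these intervals partition $(F/2,F]$.

Assign an index $k$ with $F/2<F_k\le F$ to the layer that has the sign of $v_k$ (plus if $v_k=0$) and whose interval $(b,b']$ contains $F_k$. We fix a layer $I_j^\pm$ and count its indices. For these, put $\Gamma_k=F_k-b>0$.

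Call $k$ *regular* if $h(v)>b$ at every point of $[x_k,x_{k+1}]$. In that case $v_k$ and $v_{k+1}$ both lie in the layer, and $k+1$ is assigned to it too.

Otherwise call $k$ *exceptional*. Then some point $x$ of the segment has $h(v)\le b$. By (2.7) and Lemma 2.3,

$$\Gamma_k-3\Delta_k\le U(x)\lesssim\|g(x)\|^2\lesssim G_k+\Delta_k.$$

Thus

$$\Gamma_k\lesssim G_k+\Delta_k\qquad\text{for exceptional }k. \tag{2.22}$$

Since $G_k\gtrsim F^2$, (2.10) and (2.22) give $\Gamma_k+F^2\lesssim\Lambda(F_k-F_{k+\Lambda})$ for exceptional $k$. So between two exceptional indices of the layer that are at least $\Lambda$ apart, $\Gamma_k+F^2$ shrinks by a factor $1-c/\Lambda$, where $c>0$ is a constant. This quantity lies in $[F^2,2F]$. Hence the layer has $O(\Lambda^3)$ exceptional indices.

Every maximal block $k_0,\dots,k_1-1$ of consecutive regular indices is followed by an exceptional index $k_1$ of the same layer. So there are $O(\Lambda^3)$ blocks. By Lemma 2.4, each has length $O(\Lambda+\sqrt{\Gamma_{k_0}}/\varepsilon_j)$.

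If a block has length at least $\Lambda$, then $k_1-1$ is active, so $G_{k_1}\lesssim\Delta_{k_1-1}$. Now (2.22) gives

$$F_{k_1+1}-b\le\Gamma_{k_1}\le C(F_{k_0}-F_{k_1+1}),\qquad\text{hence}\qquad F_{k_1+1}-b\le\frac{C}{C+1}\Gamma_{k_0}.$$

The numbers $\Gamma_{k_0}$ of these long blocks therefore decrease geometrically, and their square roots add up to $O(\sqrt F)$.

It follows that the layer has $O(\Lambda^4+\sqrt F/\varepsilon_j)$ indices. Since $\sum_j1/\varepsilon_j\lesssim r/F$, summing over the layers proves (2.21).

As $r(F)\to0$, (2.21) gives $K(F)=o(F^{-1/2})$. Under (1.3) it gives $K(F)=O(F^{-(p-2)/(2p)})$. The rates follow from (2.9) and (1.3). □

In the plane, the R-linear rate of [16] needs no strong convexity if the line search is exact.

**Theorem 2.3.** *Let Assumption 2.1 hold with $n=2$. Suppose that, for an integer $p\ge2$, the function $f$ is $C^p$ near $x^*$ and satisfies (1.3). With exact line search, $\{f(x_k)\}$ and $\{x_k\}$ converge R-linearly.*

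*Proof.* Let $S_F=\{f\le F\}$. By John's theorem there are a point $x_F$ and an ellipse $\mathcal E$ centered at $0$ such that $x_F+\mathcal E\subset S_F\subset x_F+2\mathcal E$. Let $|\cdot|_F$ be the norm with unit ball $\mathcal E$, and let $|\cdot|_F^*$ be its dual. Since $\frac12S_F\subset S_{F/2}\subset S_F$, the norms for $F$ and $F/2$ differ by a factor of at most $4$.

Let $P$ be the Taylor polynomial of $f$ of degree $p-1$ at $0$. By (1.3), the set $x_F+3\mathcal E$ lies within distance $O(F^{1/p})$ of $0$. On this set, $f-P$ and its first two derivatives, measured in $|\cdot|_F$, are therefore $O(F)$. In particular $|P|\lesssim F$ on $x_F+\mathcal E$.

All norms on polynomials of bounded degree are equivalent. So the first two derivatives of $P$, and hence those of $f$, are $O(F)$ on $x_F+3\mathcal E$ in the norm $|\cdot|_F$. Thus (2.6) holds on $S_F$ in this norm, with $L\lesssim F$. For $F/2<F_k\le F$ we get

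$$(|y_k|_F^*)^2\lesssim F\Delta_k,\qquad |g_k|_F^*\ge F_k/|x_k|_F\ge F/8.$$

Put $T_k^F=(|q_k|_F|g_k|_F^*)^2\ge1$. Exact line search gives $g_{k+1}^Tq_k=0$ and $y_k^Tq_{k+1}=0$. In coordinates in which $\mathcal E$ is a disc, the lines spanned by $q_{k+1}$ and $g_{k+1}$ therefore meet at the same angle as those spanned by $y_k$ and $q_k$. Hence

$$T_{k+1}^F=(|q_k|_F|y_k|_F^*)^2\le T_k^F\cdot C\Delta_k/F\le T_k^F\exp(C\Delta_k/F-1).$$

The $K(F)$ iterations at level $F$ thus multiply $T^F$ by at most $e^{C-K(F)}$. Passing to the norm for $F/2$ multiplies it by at most a constant. Since $T_k^F\ge1$, the first $J$ dyadic levels contain $O(J)$ iterations. So $F_k$ decreases R-linearly, and by (1.3) so does $\|x_k\|$. □

## 3 Sharpness of the rates

In this section the line search is exact. We prescribe a trajectory and then fit a function to it, as Powell did in [14]. Slow orbits on strongly convex quadratics, entered through a convex modification away from the minimizer, were used in [8] for subspace methods.

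Let $p\ge4$, split $R^3$ into variables $u$ and $v$, and put

$$f_0(u,v)=\frac A2\|u\|^2+\frac1p\|v\|^p,\qquad A>0.$$

**Lemma 3.1.** *Suppose that points $x_k\to0$, vectors $D_k$ and $g_k\ne0$, and radii $r_k=o(\|x_k\|)$ satisfy the following conditions for large $k$.*

*(a) The step $x_{k+1}-x_k$ is a positive multiple of $D_k$. For some $N_k>0$, the vector $g_k+N_kD_k$ is a multiple of $D_{k-1}$. Moreover $g_k^TD_{k-1}=0$ and $D_k^T(g_k-g_{k-1})=0$.*

*(b) The balls $B(x_k,r_k)$ are disjoint, and on the $k$th ball the least eigenvalue of $\nabla^2f_0$ is $\gtrsim\|x_k\|^{p-2}$.*

*(c) The error $\|g_k-\nabla f_0(x_k)\|$ is both $o(\|x_k\|^{p-2}r_k)$ and $O(r_k^2)$.*

*Then there is a function $f$ that satisfies Assumption 2.1 and (1.3) with $x^*=0$ and $f(0)=0$. Its Hessian is Lipschitz near $0$, and $\nabla^2f(0)=\nabla^2f_0(0)$. For some $m$ and some starting point, the THS iterates from the second step on are $x_m,x_{m+1},\dots$, and $f(x_k)=f_0(x_k)$ for $k\ge m$.*

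*Proof.* Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ near $0$. Put

$$f_1(x)=f_0(x)+\sum_{k\ge m}\chi\Big(\frac{x-x_k}{r_k}\Big)\big(g_k-\nabla f_0(x_k)\big)^T(x-x_k).$$

The summands have disjoint supports. By (c), their third derivatives are uniformly bounded, their Hessians are $o(\|x_k\|^{p-2})$, and their values are $o(\|x_k\|^p)$. So for large $m$ the function $f_1$ is convex, satisfies (1.3), and has a locally Lipschitz Hessian that equals $\nabla^2f_0(0)$ at $0$.

For $k\ge m$ we have $f_1(x_k)=f_0(x_k)$, $\nabla f_1(x_k)=g_k$ and $\nabla^2f_1(x_k)\succ0$. Condition (a) says that each step is an exact line search and that $N_kD_k$ is the direction (1.2). It remains to enter this trajectory from a steepest descent step.

We may assume that all $x_k$ with $k\ge m$ lie in the interior of the closed unit ball $B$. The vectors $D=D_{m-1}$ and $D_m$ are linearly independent. Choose $w$, not parallel to $D$, with $w^TD_m=0$ and $w^TD<0$. Choose $x'=x_m-tD$, with $t>0$ so large that $w^T(x-x')<0$ on $B$. For large $M$ put

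$$g'=g_m+Mw,\qquad D'=D-\frac{D^Tg'}{\|g'\|^2}g',\qquad g''=\frac{D^Tg'}{\|D'\|^2}D'.$$

As $M\to\infty$, the vector $D'$ has a nonzero limit and $D^Tg'\to-\infty$. Put $x''=x'-t'D'$. Here $t'>0$ is fixed and so large that $D'^T(x-x'')\ge1$ on $B\cup\{x'\}$ for all large $M$.

The vector $-g''$ is a positive multiple of $D'$, and

$$g'^TD'=0,\qquad D^T(g'-g'')=0,\qquad D_m^T(g_m-g')=0.$$

So (a) extends backward to the points $x'',x'$, with gradients $g'',g'$ and directions $D',D$. To realize these gradients, define

$$Q'(x)=1+f_1(x')+g'^T(x-x')+\|x-x'\|^2,$$

$$Q''(x)=1+\max\{f_1(x''),Q'(x'')\}+g''^T(x-x'')+\|x-x''\|^2.$$

The value $Q'(x'')$ stays bounded as $M\to\infty$, because $g'^TD'=0$. Hence $Q'\to-\infty$ uniformly on $B$, and $Q''\to-\infty$ uniformly on $B\cup\{x'\}$.

Let $\Phi$ be the convolution of the maximum of three variables with an even mollifier of small support. It is smooth, convex and nondecreasing in each variable, and it equals any variable that exceeds the other two by $1/2$. For large $M$, the convex function $f=\Phi(f_1,Q',Q'')$ equals $f_1$ on $B$, equals $Q'$ near $x'$, and equals $Q''$ near $x''$. It has the required properties, with starting point $x''$. □

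**Theorem 3.1.** *Let $p\ge4$. In each of the following cases there are a function on $R^3$ and a starting point such that Assumption 2.1 and (1.3) hold, the Hessian is Lipschitz near $x^*$, and the THS method with exact line search has the stated rate.*

*(i) $\nabla^2f(x^*)$ has corank one and $f(x_k)-f(x^*)\asymp k^{-2p/(p-2)}$.*

*(ii) $\nabla^2f(x^*)$ has corank two and $f(x_k)-f(x^*)\asymp k^{-p/(p-2)}$.*

*Proof.* We construct data for Lemma 3.1, identifying $R^2$ with $\mathbb C$.

(i) Let $u\in\mathbb C$ and $v\in R$. Put $\nu=2/(p-2)\le1$ and $a=\nu+2=\nu(p-1)$. With a real parameter $b$, define

$$D_k=(P_k,-1),\qquad P_k=\sqrt a\,i^kk^{(-1+ia)/2}e^{ib/k}.$$

Then

$$\rho_k:=\frac{P_k}{P_{k-1}}=i-\frac{a+i}{2k}+O(k^{-2}).$$

The vector in $\operatorname{span}\{D_{k-1},D_k\}$ that is orthogonal to $D_{k-1}$ and has last component $\varepsilon_k>0$ is

$$g_k=(\xi_k,\varepsilon_k),\qquad \xi_k=\varepsilon_kX_k/\bar P_{k-1},$$

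where

$$X_k=1-i\,\frac{(1+|P_{k-1}|^2)\operatorname{Im}\rho_k}{1-\operatorname{Re}\rho_k}=1-i\Big(1+\frac{\nu+1}{2k}\Big)+O(k^{-2}).$$

The corresponding coefficient

$$N_k=\frac{\varepsilon_k(1+|P_{k-1}|^2)}{|P_{k-1}|^2(1-\operatorname{Re}\rho_k)}$$

is positive. The condition $D_{k+1}^T(g_{k+1}-g_k)=0$ reads

$$\frac{\varepsilon_{k+1}}{\varepsilon_k}=\frac{1-\operatorname{Re}(X_k\bar\rho_k\bar\rho_{k+1})}{1-\operatorname{Re}(X_{k+1}\bar\rho_{k+1})}=\frac{2-(a+1)/k+O(k^{-2})}{2+(a-1)/k+O(k^{-2})}=1-\frac ak+O(k^{-2}). \tag{3.1}$$

We define $\varepsilon_k$ by (3.1), normalized so that $k^a\varepsilon_k\to1$. The ratio in (3.1) is analytic in $1/k$, so $k^a\varepsilon_k$ has an asymptotic expansion in powers of $1/k$. Put

$$v_k=\varepsilon_k^{1/(p-1)}\sim k^{-\nu},\qquad \ell_k=v_k-v_{k+1}\sim\nu k^{-\nu-1},\qquad u_k=-\sum_{j\ge k}\ell_jP_j.$$

Then $x_{k+1}-x_k=\ell_kD_k$, and (a) holds.

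Consecutive terms of the last series have ratio $\rho_j(1-(\nu+1)/j)+O(j^{-2})$, which tends to $i$. Repeated summation by parts gives

$$u_k=\frac{\ell_kP_{k-1}}{W_k},\qquad W_k=1-\frac{\nu+1}k-\frac1{\rho_k}+O(k^{-2})=1-\frac{\nu}{2k}+i\Big(1+\frac1{2k}\Big)+O(k^{-2}).$$

Thus $X_kW_k\to2$ and $\operatorname{Im}(X_kW_k)=O(k^{-2})$. It follows that

$$\frac{\xi_k}{u_k}=\frac{\varepsilon_kX_kW_k}{\ell_k|P_{k-1}|^2}=A\Big(1+\frac{A_1}{k}\Big)+O(k^{-2}),\qquad A=\frac2{\nu a},$$

with $A_1$ real.

We now choose $b$ so that $A_1=0$. The parameter $b$ changes the argument of $\rho_k$ by $-b/k^2+O(k^{-3})$. If we put $|P|=0$ and $\rho_k=\rho_{k+1}=e^{i\psi}$ in the exact formula (3.1), it equals $1+\cos\psi$. So $b$ changes that ratio by $b/k^2+O(k^{-3})$. Up to relative errors $O(k^{-2})$, it therefore multiplies $\varepsilon_k$ by $1-b/k$ and $\ell_k$ by $1-bp/(2(p-1)k)$. Hence $A_1$ is an affine function of $b$ with the nonzero slope $-(p-2)/(2(p-1))$, and the choice is possible.

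With this choice, since $|u_k|\asymp k^{-\nu-3/2}$, we have

$$\|g_k-\nabla f_0(x_k)\|=O(k^{-\nu-7/2}).$$

Take $r_k=\ell_k/3\asymp k^{-\nu-1}$. Since $\|x_k\|^{p-2}\asymp v_k^{p-2}\asymp k^{-2}$ and $\nu\le1$, conditions (b) and (c) hold. Finally, $f_0(x_k)\asymp k^{-\nu p}=k^{-2p/(p-2)}$.

(ii) Let $u\in R$ and $v\in\mathbb C$. Put $\nu=1/(p-2)$, $\psi_k=\sqrt{\nu/k}$ and $\varphi_k=\sum_{j=1}^k\psi_j$. With a real parameter $b$, define

$$D_k=\big((-1)^kw_k,\ e^{i\varphi_k}\big),\qquad w_k=\frac{\psi_k}2\Big(1+\frac bk\Big).$$

Let $R_k=D_k-B_kD_{k-1}$ be the component of $D_k$ orthogonal to $D_{k-1}$. Then

$$B_k=\frac{\cos\psi_k-w_kw_{k-1}}{1+w_{k-1}^2}=1-\psi_k^2+O(k^{-2}),$$

$$R_k=\psi_k\big((-1)^k,\ e^{i\varphi_{k-1}}(i+\psi_k/2)\big)+O(\psi_k^3).$$

Put $g_k=-N_kR_k$. The condition $D_{k+1}^T(g_{k+1}-g_k)=0$ reads

$$\frac{N_{k+1}}{N_k}=\frac{D_{k+1}^TR_k}{\|R_{k+1}\|^2}=\frac{\psi_k(\psi_k+\psi_{k+1})+(w_{k-1}-w_{k+1})(w_k+w_{k-1})+\cdots}{\psi_{k+1}^2+(w_k+w_{k+1})^2+\cdots},$$

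where the omitted terms have even degree at least four in the $\psi$'s and $w$'s. This ratio equals $1+(b_0-b)/k+O(k^{-2})$, with $b_0$ independent of $b$. So we can choose $b$ and normalize $N_k$ to get $N_k\psi_k=k^{-\nu-1}(1+O(1/k))$. Then

$$g_k=-k^{-\nu-1}\big((-1)^k,\ e^{i\varphi_{k-1}}(i+\psi_k/2)\big)+O(k^{-\nu-2}). \tag{3.2}$$

Put $\ell_k=\psi_kk^{-\nu}$ and $x_k=-\sum_{j\ge k}\ell_jD_j$. The series converges by summation by parts, and (a) holds.

To evaluate the series, let $V_k=-k^{-\nu}e^{i\varphi_{k-1}}(i+\psi_k/2)$. Since $\nu/k=\psi_k^2$, we have

$$V_{k+1}-V_k=k^{-\nu}e^{i\varphi_k}\big(\psi_k+O(\psi_k^3)\big),$$

where the remainder is analytic in $k^{-1/2}$. Summation by parts, applied to this remainder and to the alternating series for $u_k$, gives

$$v_k=V_k+O(k^{-\nu-1}),\qquad u_k=-(-1)^k\frac\nu4k^{-\nu-1}\big(1+O(1/k)\big).$$

In particular $|v_k|=k^{-\nu}(1+O(1/k))$. With $A=4/\nu$, comparison with (3.2) shows that

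$$\|g_k-\nabla f_0(x_k)\|=O(k^{-\nu-2}).$$

It remains to separate the points. Let $j>k$. If $j-k\le1/\psi_k$, the directions in the $v$-plane turn by at most one radian between $k$ and $j$, so $|v_j-v_k|\ge\ell_k\cos1$. Otherwise $|v_k|-|v_j|\gtrsim k^{-\nu-1/2}$. We may therefore take $r_k=ck^{-\nu-1/2}$ with a small $c>0$.

Since $\|x_k\|^{p-2}\asymp|v_k|^{p-2}\asymp k^{-1}$ and $\nu\le1$, conditions (b) and (c) hold. Finally, $f_0(x_k)\asymp k^{-\nu p}=k^{-p/(p-2)}$. □

Adding squares of further variables extends both examples to every dimension $n\ge3$. Thus, for $n\ge3$ and $p\ge4$, the exponents in Theorems 2.1 and 2.2 cannot be improved, and both rates for $f(x_k)$ in Theorem 2.2 can fail at corank two.
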